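# The opportunistic replacement problem: short proofs of NP-hardness and of the facet theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almgren, Andréasson, Patriksson, Strömberg, and Wojciechowski [1] proved that set covering reduces to the opportunistic replacement problem, which is therefore NP-hard. They also proved that, when all component lives are at least two, the convex hull of the feasible schedules is full-dimensional and every necessary inequality of their model defines a facet. We give short, self-contained proofs of both results at full strength. The reduction, a version of the classical one for facility location, is verified by one cost formula. The five separate polyhedral proofs are replaced by one spanning family of schedules and one dimension count. A separate, longer argument shows that the problem remains NP-hard when replacement costs are non-increasing in time, a case left open in [1]. The case of constant costs is not settled.

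## 1 Introduction

Stopping a machine for maintenance has a cost that does not depend on how many parts are exchanged. It can therefore pay to discard a working part during one stop in order to avoid another. The opportunistic replacement problem asks for the best such trade-off over a finite horizon, when the lives of the parts are known.

The analysis in [1] has two principal results: a reduction from set covering [1, Thm. 1], and the determination of which inequalities of the model define facets [1, Props. 4–8]. The purpose of this note is to prove both with as little work as possible, using no result from [1].

The two simplifications differ in size. The original reduction is already brief. We remove its exchange argument and its two intermediate programs, but the idea is classical, and we claim no essential simplification beyond that. The substantial gain is in the polyhedral theorem, whose original proofs take several pages and more than twenty auxiliary vectors or families of vectors. Here three of the four classes of facets follow from resetting a single variable, and the fourth from resetting one block of variables.

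## 2 The opportunistic replacement model

Let $\mathcal N=\{1,\dots,N\}$ be the components and $\mathcal T=\{1,\dots,T\}$ the times. Component $i$ has an integer life $T_i$; as in [1], we assume throughout that $2\le T_i\le T$. Replacing component $i$ at time $t$ costs $c_{it}>0$, and holding a maintenance occasion at time $t$ costs $d_t>0$. A *window* of component $i$ is a set of $T_i$ consecutive times in $\mathcal T$.

**Definition 1** (opportunistic replacement problem). Choose maintenance occasions, and replacements at those occasions, of least total cost such that every component is replaced in each of its windows.

Let $z_t$ indicate an occasion at time $t$, and $x_{it}$ a replacement of component $i$ at time $t$. The model of [1] is to

$$
\begin{aligned}
\text{minimize}\quad &\sum_{t\in\mathcal T}\Big(d_tz_t+\sum_{i\in\mathcal N}c_{it}x_{it}\Big), &&&&\text{(1a)}\\
\text{subject to}\quad &\sum_{t\in W}x_{it}\ge 1, && i\in\mathcal N,\ W\text{ a window of }i, &&\text{(1b)}\\
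&x_{it}\le z_t, && i\in\mathcal N,\ t\in\mathcal T, &&\text{(1c)}\\
&x_{it}\ge 0, && i\in\mathcal N,\ t\in\mathcal T, &&\text{(1d)}\\
&z_t\le 1, && t\in\mathcal T, &&\text{(1e)}\\
&x_{it}\in\{0,1\}, && i\in\mathcal N,\ t\in\mathcal T, &&\text{(1f)}\\
&z_t\in\{0,1\}, && t\in\mathcal T. &&\text{(1g)}
\end{aligned}
$$

After a review of earlier work in Section 3, we treat the complexity of (1) in Section 4 and its facets in Section 5. Section 6 concludes. Appendix A contains the argument for non-increasing costs, on which nothing else depends.

## 3 Literature overview

The model descends from that of Dickman, Epstein, and Wilamowsky [6]. Theorems 1 and 2 and Proposition 2 below are due to Almgren et al. [1, 2]. Our comparisons of proofs refer to the preprint [1]; we have not compared them with the full text of the journal version [2]. In [1], each facet is established by taking an arbitrary equation that holds on the face and determining its coefficients group by group. Gustavsson et al. [8] obtain facet results for a related model with interval costs.

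The tools used here are standard. When every life equals $T$, the model is an uncapacitated facility location problem, with times as facilities and components as clients. Encoding set covering in that problem by making non-incidences prohibitively expensive is folklore; see [11, Sec. 3.1] for the relation between the two problems. Computing dimensions by projection is also a familiar technique, closely related to lifting; see the survey by Balas [3]. The contribution of Section 5 is the choice of one family of schedules that serves for the polytope and for all four classes of facets.

Patriksson, Strömberg, and Wojciechowski [9] prove NP-hardness with constant costs for a more general model, in which successive copies of a component may have different lives. That freedom is not available in (1). Two ingredients of Appendix A have precedents in joint replenishment: number-theoretic encodings are used in [5, 10], and vertex cover in graphs of degree three is used in [4].

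## 4 Complexity analysis

An instance of set covering consists of sets $\mathcal A_1,\dots,\mathcal A_m$ with union $\{1,\dots,n\}$. A *cover* is a set $Z$ of indices with $\bigcup_{t\in Z}\mathcal A_t=\{1,\dots,n\}$, and a cover of minimum size is sought. Repeating a set if necessary, we assume that $m\ge2$.

**Theorem 1** (reduction from set covering). *Set covering reduces in polynomial time to the opportunistic replacement problem.*

*Proof.* Take $N=n$, $T=T_i=m$, and $d_t=1$. Let $c_{it}=1$ if $i\in\mathcal A_t$, and $c_{it}=m+1$ otherwise. The constraints (1b) ask only that each component be replaced at least once. So the possible sets of occasions are the nonempty sets $Z\subseteq\mathcal T$, and the cheapest schedule with occasions $Z$ costs

$$
|Z|+\sum_{i=1}^n\min_{t\in Z}c_{it}=n+|Z|+m\,u(Z),
$$

where $u(Z)$ is the number of elements outside $\bigcup_{t\in Z}\mathcal A_t$. This equals $n+|Z|\le n+m$ if $Z$ is a cover, and exceeds $n+m$ otherwise. Hence the optimal sets of occasions are exactly the minimum covers. □

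As set covering is NP-hard, so is the opportunistic replacement problem. All costs above are positive, as the model requires, whereas the instance in [1] uses zero replacement costs.

It is asked in [1, Sec. 4] whether hardness persists when the replacement costs are non-increasing in time. It does, by a different reduction given in Appendix A.

**Proposition 1** (non-increasing costs). *The opportunistic replacement problem is strongly NP-hard even when $d_t$ is constant and $c_{i,t+1}\le c_{it}$ for all $i\in\mathcal N$ and $t<T$.*

## 5 The replacement polytope

Let $D=(N+1)T$. Following [1], let $S\subseteq\mathbb R^D$ be the set of solutions to (1b)–(1e) and (1g), and call $\operatorname{conv}S$ the *replacement polytope*. Every point constructed below is binary, so the proofs apply unchanged if (1f) is imposed as well. The dimension of a set means that of its affine hull.

Call a binary vector $(x,z)$ *elementary at time $t$* if it satisfies (1c) and all variables of the other times equal 1. Let $Q$ be the set of vectors that are elementary at some time.

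**Proposition 2** (dimension). *If $2\le T_i\le T$ for all $i$, then $Q\subseteq S$ and $\dim Q=D$. In particular, $\operatorname{conv}S$ is full-dimensional.*

*Proof.* Every window contains at least two times, so $Q\subseteq S$. For any $t$, start from the all-ones vector and switch off $x_{1t},\dots,x_{Nt},z_t$, one at a time and in this order. We never leave $Q$. Hence each of the $D$ unit vectors is a difference of two points of $Q$. □

**Theorem 2** (facets). *Let $2\le T_i\le T$ for all $i$. Each of the inequalities* (1b), (1c), *and* (1e) *defines a facet of $\operatorname{conv}S$. The inequality $x_{rs}\ge0$ in* (1d) *defines a facet if and only if $T_r\ge3$.*

*Proof.* Let $F$ be the face on which the inequality in question is tight. It lies in a hyperplane, so it is a facet as soon as $\dim F\ge D-1$.

Suppose that every elementary vector can be moved into $F$ by resetting only the variables in a fixed set $J$. Let $\pi$ be the projection that deletes those variables. Then $\pi(F)\supseteq\pi(Q)$, so Proposition 2 gives

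$$
\dim\pi(F)=D-|J|. \tag{2}
$$

*The inequalities* (1c)–(1e). Here one variable suffices, so (2) shows that $F$ is a facet:

| Inequality | Reset | Why the result lies in $S$ |
|---|---|---|
| $x_{rs}\le z_s$ | $x_{rs}:=z_s$ | It is still elementary. |
| $z_s\le1$ | $z_s:=1$ | It is still elementary. |
| $x_{rs}\ge0$, with $T_r\ge3$ | $x_{rs}:=0$ | (1c) is preserved, and component $r$ has at most $2<T_r$ zeros. |

If $T_r=2$, take a window $\{s,k\}$ of $r$. Then $x_{rs}=0$ forces $x_{rk}=1$, so the face of $x_{rs}\ge0$ has dimension at most $D-2$.

*The inequalities* (1b). Fix a component $r$ and one of its windows $W$, and let $J=\{x_{rk}:k\in W\}$. Given a vector that is elementary at time $t$, choose $s\in W\setminus\{t\}$ nearest to $t$. Keep $x_{rs}=1$ and reset the other variables in $J$ to 0. This preserves (1c) and makes the inequality tight.

The zeros of component $r$ now lie in $(W\setminus\{s\})\cup\{t\}$. If $t\in W$, this set has only $T_r-1$ elements. If $t\notin W$, it has $T_r$ elements, but they are not consecutive, because $s$ separates $t$ from the nonempty set $W\setminus\{s\}$. In neither case does it contain a window of $r$. So the new vector lies in $F$, and (2) holds.

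Finally, $F$ contains the $T_r$ vectors obtained from the all-ones vector by switching off all but one of the variables in $J$, since each has only $T_r-1$ zeros. These vectors are affinely independent and have the same image under $\pi$. The rank–nullity theorem, applied to $\pi$ on the span of the differences of points of $F$, gives

$$
\dim F\ge(D-T_r)+(T_r-1)=D-1. \qquad\square
$$

## 6 Conclusions and future research

The reduction from set covering needs only the cost of the best schedule for a given set of occasions. The polyhedral results of [1, Props. 4–8] rest on one observation: when all lives are at least two, the schedules that differ from full replacement at a single time are feasible and affinely span the whole space. Resetting the same few variables in each of them then identifies the facets.

Proposition 1 shows that non-increasing costs do not make the problem easy. Its proof uses one price drop for each component, so it leaves open the complexity for constant costs, the setting of [6].

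## A Proof of Proposition 1

It is NP-complete to decide whether a graph of maximum degree at most three has a vertex cover of size at most $\kappa$ [7]. Take such a graph with vertices $1,\dots,n$ and $m\ge1$ edges, and an integer $\kappa\le n$. We write every edge as $e=\{u,v\}$ with $u<v$. Vertices will become times. Each edge will become a component that avoids an extra expensive replacement only by using the time of one of its ends.

*The times.* Assign to the edges distinct primes $L_e$, namely the $m$ smallest primes exceeding $2m$, and let $L$ be the largest of them. There are $\Omega(y/\log y)$ primes up to $y$ (Chebyshev), so $L$ is polynomially bounded in $m$. We choose even integers $0=p_0<p_1<\dots<p_n$ such that, for every edge $e=\{u,v\}$ and every vertex $w$,

$$
p_w\equiv0 \pmod{L_e}\iff w=u,\qquad p_w\equiv-1\pmod{L_e}\iff w=v. \tag{3}
$$

Suppose that $p_{w-1}$ has been chosen. By the Chinese remainder theorem, the even integers with the residues prescribed by the edges at $w$ form an arithmetic progression of difference $2\prod_{e\ni w}L_e\le2L^3$. Consider its first $2m+1$ terms above $p_{w-1}$. For each edge $f$ not containing $w$, these terms are distinct modulo $L_f$, so $f$ rules out at most two of them. Some term therefore survives, and we take it as $p_w$. Thus $p_n\le2n(2m+1)L^3$, and direct search finds all the $p_w$ in polynomial time.

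*The instance.* Let $T=p_n+1$, $d_t=1$, and $R=\{2,\dots,T\}\setminus\{p_1,\dots,p_n\}$. Every component has a life and a *threshold*:

- For each $q\in R$ there is a component with life $q$ and threshold $q$.
- For each edge $e=\{u,v\}$ there is a component with life $L_e$ and threshold $p_v$. Write $p_v=k_eL_e-1$.

All lives lie between 2 and $T$. A replacement strictly before the threshold is *expensive* and costs $T$. Every other replacement costs $1/(NT+1)$, where $N=|R|+m$, so together these cost less than 1. The costs are non-increasing in time, and multiplying all costs by $NT+1$ makes them polynomially bounded positive integers.

Put $K=\sum_e(k_e-1)$. It remains to show that there is a vertex cover of size at most $\kappa$ if and only if some feasible schedule costs less than

$$
B=TK+|R|+\kappa+1.
$$

*From a cover to a schedule.* Given such a cover $C$, use the occasions $R\cup\{p_w:w\in C\}$.

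Replace component $q$ at every time of $R$ from $q$ onwards. Each of its windows contains $q$ or a later odd time, and all these times lie in $R$. None of these replacements is expensive.

Replace component $e=\{u,v\}$ at all times congruent to $0$ modulo $L_e$ if $u\in C$, and at all times congruent to $-1$ otherwise, in which case $v\in C$. These times meet every window of $e$. They are at least 2, so by (3) they are occasions. Exactly $k_e-1$ of them precede $p_v$. The schedule is thus feasible and costs less than $B$.

*From a schedule to a cover.* Consider a feasible schedule of cost less than $B$. Since $|R|=T-1-n$ and $\kappa\le n$, we have $B\le T(K+1)$, so at most $K$ replacements are expensive. Component $e$ has $k_e-1$ disjoint windows before its threshold. Hence it has exactly $k_e-1$ expensive replacements, and no component $q\in R$ has any.

The window $\{1,\dots,q\}$ now forces an occasion at each $q\in R$. The cost bound leaves room for at most $\kappa$ further occasions, so $C=\{w:z_{p_w}=1\}$ has at most $\kappa$ elements.

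Let $e=\{u,v\}$ and $k=k_e$. Since $kL_e=p_v+1\le T$, component $e$ is replaced at least $k$ times. Let $t_1<\dots<t_k$ be its first $k$ replacement times, and put $t_0=0$. By (1b), each gap $t_j-t_{j-1}$ is at most $L_e$. The $k$th replacement is not expensive, so

$$
kL_e-1=p_v\le t_k\le kL_e.
$$

If $t_k=p_v$, then $v\in C$. Otherwise every gap equals $L_e$, so $t_j=jL_e$ for all $j\le k$. These times include $p_u$, which is a positive multiple of $L_e$ below $p_v$, and so $u\in C$. Hence $C$ is a vertex cover. □
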